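# Autoregressive models with prescribed spectral quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether quantiles of the spectral distribution can replace autocorrelations in fitting an autoregression. We show that any $k$ spectral quantiles are matched by exactly one stationary AR($k$) model. As $k$ grows, the innovation variance of this model can vanish exponentially, even for an ARMA(1,1) process, and the fitted spectrum then breaks into spurious sinusoids. We find the exact exponent and the frequencies affected. When the quantiles are estimated from $n$ Gaussian observations, we obtain a sharp threshold, of order $\log n$, for the order of a consistent fit.

## 1 Introduction

Quantiles give a simple description of how the variance of a time series is spread over frequency. Liu [10] studied the quantiles of the spectral distribution, estimated them from the periodogram, and proposed using them to discriminate between dependence structures. This suggests an inverse problem. The first $k$ autocorrelations determine an AR($k$) model, whose innovation variance tends to that of the process as $k\to\infty$. Do $k$ spectral quantiles also determine an AR($k$) model, and what happens to it as $k\to\infty$?

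Spectral quantiles have been used in speech coding. The quantile vocoder of Swaminathan [14] decodes them into a piecewise constant spectrum, which is then smoothed by an autoregression. A related envelope model is studied in [8]. The stationarity region has classical parametrizations by partial autocorrelations [2] and by line spectral frequencies [7]. We know of no earlier treatment of the autoregression that matches the quantiles exactly.

The closest existence theory is that of moment problems for rational measures [5, 9]. There the moment map is shown to be proper and locally invertible, and we use the same strategy. In that theory the denominator lies in the span of the moment functions. Here the denominator is a polynomial, while the moment functions are indicators of frequency bands.

For growing order, the closest theory is that of Runge [13] and Walsh [15], in which a logarithmic potential governs the convergence of polynomial interpolation. See [4] for linear interpolation of averages over intervals. We borrow the potential and the remainder formula from this theory. Our problem is nonlinear: the interpolation nodes depend on the solution, and can merge exponentially fast. We control them through the positivity of the spectrum.

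We first prove that $k$ quantiles are global coordinates on the AR($k$) stationarity region. We then determine the exponential rate of the fitted innovation variance. The simplest case concerns a Gaussian process with autocorrelations $\rho(l)$ and spectral density bounded above and away from zero. If $\log n\ll k\ll (n/\log n)^{1/2}$, the model matching the periodogram quantiles at $k$ equally spaced levels satisfies
$$
\frac1k\log\hat\sigma_k^2\xrightarrow{\mathcal P}-2\max_{\omega}\sum_{l\ge1}\frac{\rho(l)\cos l\omega}{l}.
\tag{1.1}
$$
The limit is negative unless the process is white noise. In contrast, least squares autoregressive spectral estimates are consistent for $k^3/n\to0$ under regularity conditions [3]. In classical prediction theory, exponential decay occurs only for deterministic processes [11, 1].

The following notation is used. A frequency $\omega\in[0,\pi]$ is identified with $x=2\cos\omega\in K=[-2,2]$, and $m$ is the probability measure $d\omega/\pi$. Lengths, distances and midpoints refer to $x$, and limits of integration refer to $\omega$. We write $t_+=\max(t,0)$, and $\xrightarrow{\mathcal P}$ for convergence in probability. Finally, $A\preceq B$ means $A\le e^{o(k)}B$, uniformly in all indices and in complex arguments from any bounded set.

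## 2 Preliminaries

In this section we define the model that matches given quantiles. Let $\{X_t\}$ be a real, zero mean, second order stationary process with positive variance. Let $\mu$ be the probability measure on $[0,\pi]$ with $\rho(l)=\int\cos l\omega\,d\mu$. We suppose that $\mu$ has no atoms, and put
$$
G(\omega)=\mu([0,\omega]),\qquad \lambda(u)=\inf\{\omega:G(\omega)\ge u\},\quad 0<u<1 .
$$
Thus $\lambda(u)$ is the quantile $\lambda_{(1+u)/2}$ of [10]. Where it exists, $g=d\mu/dm$ is the normalized spectral density.

Let $\mathcal S_k$ be the set of $\phi\in\mathbb R^k$ such that $\phi(z)=1-\sum_{j=1}^k\phi_jz^j$ has no zero in $|z|\le1$. The corresponding AR($k$) process of unit variance has spectral measure $dm/P$, where $P$ is the polynomial of degree at most $k$ given by
$$
P(2\cos\omega)=\frac{|\phi(e^{i\omega})|^2}{\sigma^2},\qquad \int\frac{dm}{P}=1 .
$$
Its innovation variance satisfies
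$$
\log\sigma^2=-\int\log P\,dm. \tag{2.1}
$$

**Theorem 2.1.** *Fix levels $0<u_1<\dots<u_k<1$. The map $\phi\mapsto(\lambda(u_1),\dots,\lambda(u_k))$ is a diffeomorphism of $\mathcal S_k$ onto $\Lambda_k=\{0<\lambda_1<\dots<\lambda_k<\pi\}$.*

**Corollary 2.2.** *Among stationary invertible ARMA($p,q$) processes, the quantiles at any $p+q$ distinct levels in $(0,1)$ determine the autocorrelation function. No smaller set of levels does.*

This makes precise the suggestion in [10, Section 2] that spectral quantiles discriminate between dependence structures. One quantile suffices among AR(1) models, or among MA(1) models. However, every process with an atomless spectrum shares any $k$ of its quantiles with an AR($k$) process.

We call this AR($k$) process, scaled to unit variance, the *quantile fit*. Its polynomial, spectral density and innovation variance are denoted by $P_k$, $g_k=1/P_k$ and $\sigma_k^2$.

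Put $u_0=0$, $u_{k+1}=1$, $\lambda_0=0$ and $\lambda_{k+1}=\pi$. The intervals $I_j=[\lambda_j,\lambda_{j+1}]$ are called *cells*. The fit is characterized by
$$
\int_{I_j}\frac{dm}{P_k}=u_{j+1}-u_j,\qquad j=0,\dots,k. \tag{2.2}
$$

## 3 Asymptotic behaviour of the quantile fit for stationary processes

In this section we let $k\to\infty$. The levels may depend on $k$.

**Assumption 1.** For some $b>0$, $\min_j(u_{j+1}-u_j)\ge b/k$. Also, $\max_j|u_j-j/(k+1)|\to0$.

**Assumption 2.** For some $C,\alpha>0$, $\mu(I)\le C|I|^\alpha$ for every interval $I$.

The equally spaced levels $j/(k+1)$ satisfy Assumption 1. So do the first $k$ terms of $\frac12,\frac14,\frac34,\frac18,\frac58,\frac38,\frac78,\dots$, arranged in increasing order. The latter levels are *nested*, meaning that each order keeps all the levels of the preceding one. Assumption 2 allows long memory, spectral gaps and singular continuous spectra.

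Define the logarithmic potential
$$
V(z)=\int\log|z-x|\,d\mu(x),\qquad v=\min_KV,\qquad \bar v=\max_KV .
$$
It is continuous on $\mathbb C$ by Assumption 2, and
$$
V(w+w^{-1})=-\log|w|-2\operatorname{Re}\sum_{l\ge1}\frac{\rho(l)w^l}{l},\qquad 0<|w|\le1. \tag{3.1}
$$
For $|w|<1$ this follows by expanding the logarithm, and for $|w|=1$ by Littlewood's Tauberian theorem. In particular $\int V\,dm=0$, and $v<0<\bar v$ unless the process is white noise.

The function $V$ increases with $|\operatorname{Im}z|$, and along the real axis away from $K$. Hence $V\ge v$ everywhere, and each component of $D_t=\{z\in\mathbb C:V(z)<t\}$ contains an interval of $K$.

Call $t\ge v$ *admissible* if there is a holomorphic function $h$ on $D_t$, positive on $K\cap D_t$, such that $d\mu=dm/h$ on $K\cap D_t$. Such an $h$ is unique. The value $t=v$ is always admissible, since $D_v$ is empty. Put
$$
c=\sup\{t:t\text{ is admissible}\}\in[v,\infty],\qquad \kappa(t)=\int(V-t)_+\,dm .
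$$
Thus $D_c$ is the largest sublevel set to which $h=1/g$ continues analytically. Note that $\kappa(v)=-v$, and that $\kappa(t)>0$ exactly when $t<\bar v$.

**Theorem 3.1.** *Suppose Assumptions 1 and 2 hold.*

*(i) On compact subsets of $K\cap D_c$, $g_k\to g$ uniformly and at a geometric rate. Moreover, $\liminf k^{-1}\log\sigma_k^2\ge-\kappa(c)$.*

*(ii) If the levels are nested, then*
$$
\liminf_{k\to\infty}\frac1k\log\sigma_k^2=-\kappa(c),
$$
*and along a subsequence*
$$
\frac1k\log g_k\to-(V-c)_+\quad\text{in }L^1(m). \tag{3.2}
$$

So the fit converges uniformly if $c>\bar v$, and for nested levels it degenerates along a subsequence if $c<\bar v$. If $g$ fails to be analytic at one minimizer of $V$, then $c=v$ and the exponent is $v$.

For ARMA processes, neither nesting nor a subsequence is needed, and the degenerate spectrum can be described.

**Theorem 3.2.** *Suppose Assumption 1 holds and $g=B/A$, where $A$ and $B$ are coprime polynomials, positive on $K$, with $\deg B\ge1$.*

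*(i) We have $c=\min\{V(z):B(z)=0\}$. The convergence (3.2) holds along the whole sequence, and $k^{-1}\log\sigma_k^2\to-\kappa(c)$.*

*(ii) Let $J\subset K$ be a compact interval on which $V>c$. There is $\delta>0$ such that, for large $k$, all but a bounded number of the cells in $J$ form disjoint adjacent pairs with the following property. Apart from mass at most $e^{-\delta k}$, the fitted spectral mass of each pair lies within distance $e^{-\delta k}$ of the quantile common to its two cells.*

On $\{V>c\}$ the fit is therefore exponentially close to a sinusoid model with a line at every second quantile. For equally spaced levels, each line has power $2/(k+1)$.

## 4 Quantile fits from the periodogram

In this section the quantiles are estimated from $X_1,\dots,X_n$. Let $\hat G_n$ be the distribution function on $[0,\pi]$ with density proportional to $|\sum_tX_te^{it\omega}|^2$. Its quantiles are the unsmoothed estimators of [10]. They are distinct for every nonzero sample, so Theorem 2.1 always yields a stationary model. We denote its spectral density and innovation variance by $\hat g_k$ and $\hat\sigma_k^2$.

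**Assumption 3.** The process is Gaussian, with a spectral density satisfying $0<\inf g\le\sup g<\infty$. The order $k=k_n$ satisfies
$$
k\to\infty,\qquad \frac{k^2\log n}{n}\to0,\qquad \frac{\log n}{2k}\to s\in[0,\infty].
$$

**Theorem 4.1.** *Suppose Assumptions 1 and 3 hold, and put $\gamma=\min(c,v+s)$.*

*(i) On compact subsets of $K\cap D_\gamma$, $\hat g_k\to g$ uniformly in probability.*

*(ii) If $v+s\le c$, or if the process is ARMA, then*
$$
\int\Bigl|\frac1k\log\hat g_k+(V-\gamma)_+\Bigr|\,dm\xrightarrow{\mathcal P}0,
\qquad \frac1k\log\hat\sigma_k^2\xrightarrow{\mathcal P}-\kappa(\gamma).
$$

When $s=0$ the condition $v+s\le c$ always holds. This gives (1.1) with no smoothness assumption on $g$. The next result is also immediate.

**Corollary 4.2.** *Suppose in addition that $c>\bar v>v$, as holds for every non-white autoregression. If $s>\bar v-v$, then $\hat g_k$ is uniformly consistent. If $s<\bar v-v$, then $k^{-1}\log\hat\sigma_k^2$ converges in probability to a negative constant. The threshold for the order is thus*
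$$
k\sim\frac{\log n}{2(\bar v-v)} .
$$

We do not decide convergence in the boundary case $\gamma=\bar v$. For nonrational spectra, the exact exponent is established only in the settings of Theorems 3.1(ii) and 4.1(ii).

## 5 Numerical Examples

In this section we evaluate the constants from (3.1). The first three rows of Table 1 cover the stationary models used in [10].

**Table 1.** Constants of the quantile fit.

| Model | $v$ | $\bar v$ | $c$ | $\kappa(c)$ |
|---|---|---|---|---|
| White noise | 0 | 0 | $\infty$ | 0 |
| MA(1), coefficient 0.9 | −0.994 | 0.994 | 1.000 | 0 |
| AR(1), coefficient ±0.9 | −4.605 | 1.284 | $\infty$ | 0 |
| $X_t-0.9X_{t-1}=\varepsilon_t-0.5\varepsilon_{t-1}$ | −3.216 | 0.897 | −0.142 | 0.50 |

For an MA(1) process with coefficient $\pm\theta$, $0<\theta<1$,
$$
c-\bar v=\log\frac1\theta-(1-\theta)\frac{2\theta}{1+\theta^2}>0 .
$$
The fit to the true quantiles therefore always converges. With estimated quantiles, the threshold order is $(\log n)/3.98$ for the second row and $(\log n)/11.78$ for the third.

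The last row is an AR(1) process observed in white noise, with $\rho(l)=\frac{44}{63}(0.9)^l$ for $l\ge1$. Here $c=\log2+\frac{88}{63}\log0.55$, and $V=c$ at $\omega_*\approx0.986$. Even with the true quantiles, the fit converges below $\omega_*$ and breaks into lines above it. Its innovation variance decays at exponential rate about $0.50$, while the true normalized value is $19/35$.

For fractionally integrated noise with $0<d<1/2$, we have $g\propto(2-x)^{-d}$. All autocorrelations are positive, so $V$ is smallest at the singularity $x=2$, and $c=v$. For $d=1/4$ and nested levels, $\liminf k^{-1}\log\sigma_k^2=2\log2-\pi$.

## 6 Proofs of Theorems

**Proof of Theorem 2.1.** By the Fejér–Riesz theorem, $(\phi,\sigma)\mapsto|U|^2$ with $U(z)=\phi(z)/\sigma$ is a bijection from $\mathcal S_k\times(0,\infty)$ onto the polynomials of degree at most $k$ that are positive on $K$. Its derivative is injective, because $\operatorname{Re}(\dot U/U)=0$ on the unit circle forces the real polynomial $\dot U$ to vanish. Hence $\mathcal S_k$ is diffeomorphic to the hypersurface $\int dm/P=1$ in this cone.

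Suppose $P$ and $Q$ have the same quantiles. By (2.2), $1/P-1/Q$ integrates to zero on each cell. So $P-Q$ has a zero inside each of the $k+1$ cells, and $P=Q$.

Similarly, a tangent vector $\dot P$ in the kernel of the derivative of the quantile map satisfies $\int_{I_j}\dot PP^{-2}dm=0$ for all $j$. Hence $\dot P=0$. The quantile map is thus a diffeomorphism onto an open subset of the connected set $\Lambda_k$. It remains to show that this subset is closed.

Let the quantiles of $P^{(i)}$ converge to a point of $\Lambda_k$. Write $P^{(i)}=M_iQ_i$ with $\max_KQ_i=1$, so that $M_i\ge1$. Along a subsequence, $Q_i\to Q$, where $Q\not\equiv0$ and $Q\ge0$ on $K$, and $M_i\to M\in[1,\infty]$.

Suppose $M=\infty$. Then every closed limiting cell contains a zero of $Q$, since otherwise its mass would tend to zero. An interior zero has multiplicity at least two and lies in at most two cells. A zero at $\pm2$ lies in one cell. So $Q$ has at least $k+1$ zeros counted with multiplicity, which is impossible.

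Thus $M<\infty$, and Fatou's lemma gives $\int dm/Q<\infty$. Any zero of the nonnegative smooth function $Q(2\cos\omega)$ would make this integral diverge. Hence $MQ$ is positive on $K$, and it has the limiting quantiles. ∎

**Proof of Corollary 2.2.** The difference of two normalized ARMA($p,q$) densities has a numerator of degree at most $p+q$ in $x$. If they share $p+q$ quantiles, this numerator has $p+q+1$ zeros and so vanishes.

Conversely, the minimal stationary invertible models of exact order $(p,q)$ form a nonempty open subset of $\mathbb R^{p+q}$ and have distinct autocorrelation functions. By invariance of domain, this set has no continuous injection into a Euclidean space of smaller dimension. ∎

The next four lemmas treat true and estimated quantiles together. Suppose Assumptions 1 and 2 hold. Consider a sequence of orders $k\to\infty$ and points of $\Lambda_k$ such that
$$
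\max_j|G(\lambda_j)-u_j|\le\eta,\qquad k\eta\to0,\qquad \limsup\frac1k\log\eta\le-s, \tag{6.1}
$$
where $s\in[0,\infty]$. Let $P$ solve (2.2) for these frequencies, let $a$ be its coefficient of $x^k$, and put $\gamma=\min(c,v+s)$. True quantiles correspond to $\eta=0$ and $s=\infty$. The lemmas hold for every such sequence, so they hold uniformly over all frequencies compatible with given bounds $\eta$.

For large $k$ we have $\mu(I_j)\ge b/(2k)$, and $\max_j\mu(I_j)\to0$. By Assumption 2, every cell has length at least $4d_k$, where $d_k=k^{-L}$ for a fixed $L$.

Choose a *node* $y_j$ in the interior of each cell, so that $y_0>\dots>y_k$. Put
$$
W(z)=\prod_{j=0}^k(z-y_j),\qquad r(z)=\min\bigl(1,\min_j|z-y_j|\bigr),\qquad r_j=\min_{i\ne j}|y_i-y_j| .
$$
The sign of $W'(y_j)$ is $(-1)^j$. By Lagrange's formula,
$$
a=\sum_{j=0}^k\frac{P(y_j)}{W'(y_j)}. \tag{6.2}
$$

**Lemma 6.1.** *Uniformly in the choice of nodes,*
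$$
r(z)^2e^{kV(z)}\preceq|W(z)|\preceq r(z)e^{kV(z)},\qquad
r_je^{kV(y_j)}\preceq|W'(y_j)|\preceq e^{kV(y_j)} .
$$
*If at most one node is at distance less than $d_k$ from $z$, then $r(z)^2$ can be replaced by $r(z)$.*

*Proof.* The empirical measures of the nodes converge weakly to $\mu$. For fixed $\epsilon>0$, equicontinuity gives
$$
\frac1k\sum_j\log\max(|z-y_j|,\epsilon)\to\int\log\max(|z-x|,\epsilon)\,d\mu(x)
$$
uniformly on bounded sets. The right side is $V(z)+O(\epsilon^\alpha)$.

A disc of radius $t$ contains at most $2+Ckt^\alpha$ nodes. Replacing $\epsilon$ by $d_k$ on the left therefore changes it by at most
$$
\int_{d_k}^\epsilon\frac{2+Ckt^\alpha}{k}\,\frac{dt}t=O(\epsilon^\alpha)+o(1).
$$
Hence $\prod_j\max(|z-y_j|,d_k)=e^{kV(z)+o(k)}$. A disc of radius $d_k$ contains at most two nodes, and all the assertions follow. ∎

The following is the main estimate. Fix a real $t<\gamma$. Let $\chi$ be a real smooth function with compact support in $D_\gamma$, equal to one near the compact set $\{V\le t\}$. Put $H=\chi h$, extended by zero. If $t<v$, take $H=0$.

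**Lemma 6.2.** *We have $|P(z)-H(z)|\preceq e^{k(V(z)-t)}$. Consequently $P\to h$ geometrically on compact subsets of $D_\gamma$, and*
$$
\frac1k\log|P|\le(V-\gamma)_++o(1) \tag{6.3}
$$
*uniformly on bounded subsets of $\mathbb C$.*

*Proof.* Put $E=P-H$.

*Step 1: choice of nodes.* Fix a sign $\epsilon=\pm1$. Call $I_j$ *positive* if $\epsilon(-1)^j=1$, and *negative* otherwise. Call a cell *inner* if it meets $\{V\le t\}$, or if it is positive and adjacent to a cell meeting that set. Call the other cells *outer*.

Near $K\cap\{V\le t\}$, the density $d\mu/dx$ is bounded below. So the inner cells shrink, and for large $k$ they lie in a fixed compact subset of the interior of $\{\chi=1\}$. Inner cells exist only if $t\ge v$, in which case $s>0$.

In an inner cell, let $\delta_j(x)$ be the distance from $x$ to the endpoints of $I_j$. Define $\beta_j$ by
$$
\int_{I_j}(1+\beta_j\delta_j)\,d\mu=u_{j+1}-u_j .
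$$
Then $|\beta_j|\le C\eta/d_k^2\to0$. By (2.2), there is an interior point $y_j$ at which $1/P=(1+\beta_j\delta_j)/h$. Since $\delta_j(y_j)\le r_j$, whatever the other nodes are,
$$
|P(y_j)-h(y_j)|\preceq\eta\, r_j. \tag{6.4}
$$

In a positive outer cell, use (2.2) to choose an interior point with $P(y_j)\le k/b$. In a negative outer cell, choose the midpoint. The neighbours of a positive outer cell are negative outer cells. Hence every outer node has $r_j\ge2d_k$, as well as $V(y_j)>t$.

*Step 2: one-sided bounds.* For every $j$,
$$
\epsilon\,\frac{E(y_j)}{W'(y_j)}\preceq e^{-kt}. \tag{6.5}
$$
For inner cells this follows from (6.4), Lemma 6.1 and $\eta e^{-kv}\preceq e^{-kt}$. For positive outer cells, use Lemma 6.1 and $E(y_j)\le k/b+\|H\|_\infty$. For negative outer cells, use Lemma 6.1 and $-E(y_j)\le\|H\|_\infty$, which holds because $P>0$ on $K$.

The Cauchy–Pompeiu formula $H(z)=\pi^{-1}\iint\bar\partial H(\zeta)(z-\zeta)^{-1}d^2\zeta$ gives
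$$
\sum_j\frac{H(y_j)}{W'(y_j)}=-\frac1\pi\iint\frac{\bar\partial H(\zeta)}{W(\zeta)}\,d^2\zeta .
$$
On the support of $\bar\partial H$ we have $V>t$, and all nodes near this support are outer. So $1/|W(\zeta)|\preceq e^{-kt}/r(\zeta)$ there. The area integral of $1/r$ over a bounded set is $O(k)$. With (6.2), we obtain
$$
\Bigl|a-\sum_j\frac{E(y_j)}{W'(y_j)}\Bigr|\preceq e^{-kt}. \tag{6.6}
$$
Now (6.5) gives $\epsilon a\preceq e^{-kt}$. Using both signs, $|a|\preceq e^{-kt}$.

*Step 3: values at the midpoints.* Replace one node $y_i$ by the midpoint $\xi_i$ of its cell. The separation properties are preserved. Hence (6.6) still holds, and so does (6.5) for $j\ne i$. Together with the bound on $|a|$, these give
$$
-\epsilon\,\frac{E(\xi_i)}{W'(\xi_i)}\preceq e^{-kt}.
$$
By Lemma 6.1, and using both signs again, $|E(\xi_i)|\preceq e^{k(V(\xi_i)-t)}$.

*Step 4: interpolation.* Now take all nodes to be midpoints, and let $\mathcal L$ denote interpolation at them. Then $E=\mathcal LE+(\mathcal LH-H)$. Step 3 and Lemma 6.1 give $|\mathcal LE(z)|\preceq e^{k(V(z)-t)}$. Also,
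$$
H(z)-\mathcal LH(z)=\frac{W(z)}\pi\iint\frac{\bar\partial H(\zeta)}{W(\zeta)(z-\zeta)}\,d^2\zeta .
$$
Over a bounded set,
$$
\iint \frac{d^2\zeta}{r(\zeta)|z-\zeta|}\le Ck\Bigl(1+\log\frac1{r(z)}\Bigr).
$$
The factor $r(z)$ in the upper bound for $|W(z)|$ absorbs the logarithm. So $|H-\mathcal LH|\preceq e^{k(V-t)}$ as well. The two consequences follow on letting $t\uparrow\gamma$. ∎

**Lemma 6.3.** *Suppose that $k^{-1}\log P\to V-\gamma$ in $m$-measure on $K\cap\{V>\gamma\}$. Then*
$$
\frac1k\log P\to(V-\gamma)_+\quad\text{in }L^1(m). \tag{6.7}
$$
*The hypothesis holds if $\gamma<\infty$ and $|a|\succeq e^{-k\gamma}$.*

*Proof.* Put $w_k=k^{-1}\log|P|$. Its negative part has $m$-integral at most $k^{-1}\int dm/P=1/k$. Together with (6.3), this proves the first assertion.

For the second, Jensen's formula shows that the mean of $w_k$ over $|z|=R$ is at least $\log R-\gamma-o(1)$. For $R>2$, the mean of $V-\gamma$ over this circle is $\log R-\gamma$.

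We use the compactness theorem for subharmonic functions [6, Theorem 4.1.9]. It states that a sequence on a domain which is locally bounded above, and does not tend locally uniformly to $-\infty$, has a subsequence converging in $L^1_{\rm loc}$ to a subharmonic function. It applies to every subsequence of $(w_k)$.

Any limit $w$ satisfies $w\le(V-\gamma)_+$. By the comparison of circular means, $w=V-\gamma$ almost everywhere on a distant annulus. The open set $\{V>\gamma\}\setminus K$ is connected, since $V$ increases with $|\operatorname{Im}z|$. On this set $w-V+\gamma$ is subharmonic and nonpositive, so it vanishes by the maximum principle. Hence $w_k\to V-\gamma$ in $L^1_{\rm loc}(\{V>\gamma\})$ with respect to area.

To pass to the measure $m$, factorize $P$. For $\tau\in\mathbb C$,
$$
\int|w_k(x+\tau)-w_k(x)|\,dm\le\sup_{\zeta\in\mathbb C}\int\bigl|\log|x+\tau-\zeta|-\log|x-\zeta|\bigr|\,dm .
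$$
The right side tends to zero with $\tau$, because $dm/dx\in L^{3/2}(K)$ and $\zeta\mapsto\log|\cdot-\zeta|$ is uniformly continuous into $L^3(K)$. Average over $|\tau|<\epsilon$, let $k\to\infty$, and then let $\epsilon\to0$. This gives convergence in $L^1(m)$ on compact subsets of $K\cap\{V>\gamma\}$. ∎

**Proof of Theorem 3.1.** Part (i) follows from Lemma 6.2 and (2.1). It contains (ii) when $c=\infty$, so suppose $c<\infty$.

Let $a_k$ be the coefficient of $x^k$ in $P_k$. For nested levels, $1/P_{k+1}$ and $1/P_k$ have equal mass on each cell of order $k$. So $P_{k+1}-P_k$ has a zero inside each of these $k+1$ cells. If $W_k$ is the corresponding node polynomial, then
$$
P_{k+1}-P_k=a_{k+1}W_k .
$$

Suppose that $|a_k|\le e^{-kt}$ for some $t>c$ and all large $k$. By Lemma 6.1, $P_k$ then converges locally uniformly on $D_t$ to a holomorphic function $\tilde h$, which is nonnegative on $K\cap D_t$.

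The measures $dm/P_k$ converge weakly to $\mu$, by (2.2). Hence $\tilde h\,d\mu=dm$ on $K\cap D_t$. It follows that $1/\tilde h$ is $m$-integrable there. As in the proof of Theorem 2.1, this excludes zeros of $\tilde h$ on $K\cap D_t$. So $t$ is admissible, a contradiction.

Therefore $|a_k|\succeq e^{-kc}$ along a subsequence. Lemma 6.3 and (2.1) finish the proof. ∎

**Lemma 6.4.** *Let $g=B/A$ be as in Theorem 3.2. Then $c=\min\{V(z):B(z)=0\}$. If $c<v+s$, then (6.7) holds.*

*Proof.* Every component of $D_t$ contains an interval of $K$. The only possible continuation is therefore $h=A/B$, which gives the formula for $c$.

Let $q=\deg B$ and suppose $c<v+s$, so that $s>0$. Choose the node in every cell by the rule for inner cells. Then (6.4) holds for all $j$. For large $k$, division gives
$$
A-BP=WR+Q,\qquad \deg R<q,\quad\deg Q\le k .
$$
The polynomial $Q$ interpolates $B(h-P)$ at the nodes. By (6.4) and Lemma 6.1, there is $\epsilon>0$ such that
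$$
|Q(z)|\preceq\eta\, e^{k(V(z)-v)}\preceq e^{k(V(z)-c-\epsilon)}. \tag{6.8}
$$

Let $z_0$ be a zero of $B$ with $V(z_0)=c$. Then $W(z_0)R(z_0)\to A(z_0)\ne0$, and so $|R(z_0)|\succeq e^{-kc}$.

Let $r_*(x)$ be the smaller of one and the distance from $x$ to the zeros of $WR$. For $x\in K$ and each zero $\zeta$ of $R$, we have $|x-\zeta|/|z_0-\zeta|\ge r_*(x)/C$. Lemma 6.1 now gives
$$
|W(x)R(x)|\succeq r_*(x)^{q+1}e^{k(V(x)-c)},\qquad x\in K. \tag{6.9}
$$

The set $\{r_*<k^{-3}\}$ has $m$-measure $O(k^{-1/2})$. Outside it, (6.8) and (6.9) give $|P-h|\succeq e^{k(V-c)}$. Since $h$ is bounded on $K$, this and (6.3) verify the hypothesis of Lemma 6.3. ∎

**Proof of Theorem 3.2.** Part (i) follows from Lemma 6.4 with $\eta=0$ and (2.1). In this case $Q=0$, and $P-h=-WR/B$.

For (ii), choose $\delta>0$ with $(q+3)\delta<\min_JV-c$. Put $N=\{x\in\mathbb R:r_*(x)<e^{-\delta k}\}$. By (6.9), $|P-h|\ge e^{2\delta k}$ on $J\setminus N$ for large $k$. Since $P>0$ and $h$ is bounded, this means
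$$
P-h\ge e^{2\delta k}\quad\text{on }J\setminus N .
$$
In particular, $J\setminus N$ has fitted mass at most $e^{-2\delta k}$.

Each component of $N$ has length at most $2(k+q)e^{-\delta k}<d_k$, so it meets at most two cells. Discard the components that contain an endpoint of $J$, or a point at distance less than $e^{-\delta k}$ from a zero of $R$. There are at most $q+1$ of them.

Any other component meeting $J$ contains one or two nodes. The function $P-h$ is positive at both its ends and changes sign exactly at these nodes. So the component contains two nodes. They belong to adjacent cells, and the component contains the common endpoint of those cells.

Omit the boundedly many pairs that meet a discarded component or are not contained in $J$. Each remaining pair meets $N$ only in its own component. This proves (ii), with $\delta/2$ in place of $\delta$. ∎

We turn to the periodogram, under Assumptions 1 and 3. We may assume that $X_t$ has unit variance. Let $\mathbf X=(X_1,\dots,X_n)^\top$. For a function $\psi$ on $[0,\pi]$, let $T(\psi)$ be the $n\times n$ matrix with entries $\int\psi\cos((i-j)\omega)\,dm$. Put $T_\omega=T(\mathbf 1_{[0,\omega]})$. Then $\|T(\psi)\|\le\|\psi\|_\infty$, the covariance matrix of $\mathbf X$ is $T(g)$, and
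$$
\hat G_n(\omega)=\mathbf X^\top T_\omega\mathbf X/\mathbf X^\top\mathbf X .
$$

**Lemma 6.5.** *Let $\psi=\psi_n$ be nonrandom and uniformly bounded, with total variation $O(k)$. Then*
$$
\sup_\omega\Bigl|\frac1n\mathbf X^\top T(\psi)T_\omega\mathbf X-\int_0^\omega\psi\,d\mu\Bigr|=O_P\Bigl(\sqrt{\frac{\log n}n}\Bigr).
$$
*Moreover, $\mathbf Y=T(\psi)\mathbf X$ satisfies $\sup_\omega n^{-1}|\sum_tY_te^{it\omega}|^2=O_P(\log n)$.*

*Proof.* Extend all functions evenly to the circle. Let $\Pi$ be the projection onto the span of $e^{it\omega}$, $1\le t\le n$. The squared Hilbert–Schmidt norm of $(1-\Pi)\psi\Pi$ is
$$
\sum_l\min(|l|,n)|\hat\psi(l)|^2=O(k^2\log n).
$$
For $\mathbf 1_{[0,\omega]}$ the same quantity is $O(\log n)$. So, with $\varphi=\psi\mathbf 1_{[0,\omega]}$, the matrix $T(\varphi)-T(\psi)T_\omega$ has trace norm $O(k\log n)$.

Next, $n^{-1}\operatorname{tr}(T(\varphi)T(g))$ is the $\mu$-integral of the Fejér mean of $\varphi$. Since $\varphi$ has variation $O(k)$, that mean is within $O(k\log n/n)$ of $\varphi$ in $L^1$. The bias is therefore $O(k\log n/n)=o(\sqrt{\log n/n})$, uniformly in $\omega$.

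For matrices $M$ of bounded norm, the Hanson–Wright inequality [12] shows that $\mathbf X^\top M\mathbf X$ deviates from its mean by more than $y$ with probability at most $2\exp\{-C^{-1}\min(y^2/n,y)\}$. Apply this on a grid of $n^2$ frequencies. Between grid points, the normalized form has Lipschitz constant $O(\|\mathbf X\|^2)=O_P(n)$. This proves the first assertion.

Finally, $n^{-1/2}\sum_tY_te^{it\omega}$ is Gaussian with bounded variance, and has Lipschitz constant $O_P(n^{3/2})$. A union bound on the same grid proves the second assertion. ∎

Choose $\eta_n$ with
$$
\eta_n\sqrt{n/\log n}\to\infty,\qquad k\eta_n\to0,\qquad \log\eta_n\sim-\tfrac12\log n .
$$
By Lemma 6.5 with $\psi=1$, the estimated quantiles satisfy (6.1) with $\eta=\eta_n$, with probability tending to one. Let $\hat a$ be the coefficient of $x^k$ in $1/\hat g_k$. The last lemma shows that sampling error prevents $\hat a$ from being small.

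**Lemma 6.6.** *If $s<\infty$, then $\Pr\{|\hat a|\le e^{-k(v+s+\epsilon)}\}\to0$ for every $\epsilon>0$.*

*Proof.* We perturb the sample so that its law barely changes, while $\hat a$ moves monotonically.

*Step 1: the perturbation.* Let $\psi$ be constant on each cell of the true quantiles, and such that $\Psi(\omega)=\int_0^\omega\psi\,d\mu$ satisfies
$$
\Psi(\lambda(u_j))=(-1)^{j+1}/k\quad(1\le j\le k),\qquad\Psi(\pi)=0 .
$$
Then $|\psi|\le2/b$. Put
$$
\mathbf X_\tau=\mathbf X+\tau T(\psi)\mathbf X,\qquad 0\le\tau\le\tau_n=\frac1{k\sqrt n}.
$$
Relative to $T(g)$, the covariance matrix of $\mathbf X_\tau$ has eigenvalues $1+O(\tau)$. The Kullback–Leibler divergence between the laws of $\mathbf X_\tau$ and $\mathbf X$ is thus $O(n\tau_n^2)\to0$. Their total variation distance tends to zero uniformly in $\tau$.

Let $G_\tau$ and $a_\tau$ be $\hat G_n$ and $\hat a$ computed from $\mathbf X_\tau$. Expand $n^{-1}\mathbf X_\tau^\top T_\omega\mathbf X_\tau$ in powers of $\tau$. Lemma 6.5 applies to the constant and linear terms, and the coefficient of $\tau^2$ is $O_P(1)$ uniformly in $\omega$. Hence, on an event $\Omega_n$ of probability tending to one,
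$$
|G_\tau-G|\le\eta_n,\qquad|\partial_\tau G_\tau-2\Psi|\le\eta_n,\qquad\partial_\omega G_\tau\le\log^2n \tag{6.10}
$$
for all $\tau\le\tau_n$ and all $\omega$. Note that $\log n=O(k)$, since $s<\infty$.

*Step 2: monotonicity.* Work on $\Omega_n$. Take $\tau<\tau^*$, with quantiles $\lambda_j,\lambda_j^*$ and fitted polynomials $P,P^*$. We have $\Psi(\lambda_j)=(-1)^{j+1}/k+O(\eta_n)$. So (6.10) gives
$$
(-1)^{j+1}\{G_{\tau^*}(\lambda_j)-u_j\}\ge\frac{\tau^*-\tau}k,
\qquad
(-1)^j(\lambda_j^*-\lambda_j)\ge\frac{\tau^*-\tau}{k\log^2n}. \tag{6.11}
$$

Let $\Delta_j$ be the mass of $dm/P^*$ between $\lambda_j$ and $\lambda_j^*$, with $\Delta_0=\Delta_{k+1}=0$. On the cells $I_j$ of $P$, (2.2) and (6.11) give
$$
(-1)^j\int_{I_j}\frac{P-P^*}{P^*}\,\frac{dm}P=\Delta_j+\Delta_{j+1}.
$$
By the mean value theorem, each cell has an interior point $y_j$ with
$$
(-1)^j(P-P^*)(y_j)\ge P^*(y_j)(\Delta_j+\Delta_{j+1}).
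$$
Apply (6.2) to $P-P^*$ with these nodes. Every term is positive, so for each $i$,
$$
a_\tau-a_{\tau^*}\ge\frac{P^*(y_i)(\Delta_i+\Delta_{i+1})}{|W'(y_i)|}. \tag{6.12}
$$

*Step 3: the size of the change.* Choose $i$ so that $I_i$ contains a fixed minimizer $x_0$ of $V$. Since $g$ is bounded below, the lengths of the cells and the differences $\lambda_j^*-\lambda_j$ tend to zero uniformly. Lemma 6.1 gives $|W'(y_i)|\preceq e^{kv}$. By (6.3), $|P^*|\preceq1$ on any complex neighbourhoods shrinking to $x_0$. With (6.11), this gives $\Delta_i+\Delta_{i+1}\succeq\tau^*-\tau$.

We also claim that $P^*(y_i)\succeq1$. Write $y_i=2\cos\omega_0$, $p(\omega)=P^*(2\cos\omega)$ and $p_0=p(\omega_0)$. By Cauchy's estimate, $|p''|\le M$ on $|\omega-\omega_0|\le1/k$, for some $1\le M\preceq1$. Positivity gives
$$
p(\omega_0+y)\le p(\omega_0+y)+p(\omega_0-y)\le2p_0+My^2,\qquad |y|\le 1/k .
$$
Hence $p\le3p_0$ for $|\omega-\omega_0|\le y_*=\min(1/k,\sqrt{p_0/M})$. The integral of $1/p$ over a period is $2\pi$, so $p_0\ge y_*/(3\pi)$. Therefore $p_0\ge\min\{1/(3\pi k),1/(9\pi^2M)\}$, which proves the claim.

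Now (6.12) yields
$$
a_\tau-a_{\tau^*}\succeq(\tau^*-\tau)e^{-kv},
$$
uniformly on $\Omega_n$ and over $0\le\tau<\tau^*\le\tau_n$.

*Step 4: averaging.* On $\Omega_n$, the set of $\tau\in[0,\tau_n]$ with $|a_\tau|\le e^{-k(v+s+\epsilon)}$ has measure $\preceq e^{-k(s+\epsilon)}$. This is $o(\tau_n)$, because $\tau_n=e^{-ks+o(k)}$. By Step 1 and Fubini's theorem,
$$
\Pr\{|\hat a|\le e^{-k(v+s+\epsilon)}\}
=\frac1{\tau_n}\int_0^{\tau_n}\Pr\{|a_\tau|\le e^{-k(v+s+\epsilon)}\}\,d\tau+o(1)\to0 .
$$
∎

**Proof of Theorem 4.1.** The estimated quantiles satisfy (6.1) with probability tending to one. Lemma 6.2 therefore gives (i), and also (ii) when $\gamma=\infty$.

If $\gamma=v+s<\infty$, Lemma 6.6 gives a sequence $\epsilon_n\to0$ such that $|\hat a|\ge e^{-k(\gamma+\epsilon_n)}$ with probability tending to one. Lemma 6.3 then applies. If the process is ARMA and $c<v+s$, Lemma 6.4 applies. In both cases (6.7) holds in probability, and (2.1) gives the limit of $k^{-1}\log\hat\sigma_k^2$. ∎
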